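# How Deep Must Nested Reasoning Go? A Golden-Ratio Threshold for Nested MDPs in Turn-Based Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that predicts its opponent by recursive reasoning has to decide how many levels are worth computing. We study this question for the nested MDP framework of Hoang and Low in turn-based zero-sum stochastic games. The answer changes abruptly at the discount factor $\phi^*=(\sqrt5-1)/2$. Below $\phi^*$, the hierarchy reaches exact minimax play under every level prior whose update weights have infinite sum. If each level responds only to its predecessor, the number of levels needed is at most the number of suboptimal actions. At every fixed rational discount factor above $\phi^*$, deciding whether that same hierarchy ever reaches minimax play is PSPACE-complete, even with deterministic transitions. The framework's default uniform prior can fail too: in an eleven-state game with discount factor $0.99$, one agent's policy is maximally exploitable at every level.

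## 1 Introduction

A basic design choice in planning against self-interested agents is how deeply to model their reasoning. In the *nested MDP* of Hoang and Low [7], which builds on the cognitive hierarchy model [2], a level-$k$ agent mixes the other agent's lower-level policies state by state and solves the resulting MDP. Their I-POMDP Lite planner takes this mixture as its prediction, and they bound its loss by the prediction error. They show that the cost of nested MDP is linear in $k$, and they find level $1$ competitive with equilibrium play in a zero-sum soccer game. They do not ask what further levels achieve. Does deeper reasoning eventually predict a perfectly rational adversary, and how soon?

Existing work on related procedures falls into two groups.

**Best-response iterations.** Condon [3] showed that repeatedly replacing strategies by optimal counter-strategies can cycle in turn-based games. Schewe, Trivedi and Varghese [12] modify the iteration to make it terminate. Guan et al. [5] observe that a convergent level-$k$ hierarchy yields an equilibrium, and that convergence is not guaranteed. For the different algorithm of strategy iteration, predicting the trajectory is PSPACE-complete in parity games [4], but a fixed discount factor makes the running time strongly polynomial [6].

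**Fictitious play.** With a uniform prior over levels, nested MDP is a form of fictitious play, which converges in zero-sum matrix games [10]. Convergent extensions to zero-sum stochastic games update separate estimates of continuation values [1, 8, 9, 11], whereas nested MDP solves a new MDP at each level. Failures of convergence are known in general-sum games [13, 15].

These results do not determine (a) which discount factors make the nested hierarchy reliable, (b) how many levels it then needs, or (c) how complicated it can be otherwise. This paper answers the three questions for turn-based zero-sum games (Section 3). To our knowledge, both the threshold and the hardness at a fixed discount factor are new, even for Condon's iteration. Section 4 describes the games behind the negative results.

We use four known ideas: measuring actions by their reduced costs, eliminating actions one at a time as in [6], reducing from iterated circuits as in [4], and proving non-convergence through geometrically growing phases as in [15].

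## 2 Nested MDP in Turn-Based Games

**Game Formulation.** There are two agents $t\in\{1,2\}$, a finite state set partitioned as $S_1\cup S_2$, a finite action set, and a discount factor $\phi\in(0,1)$. The horizon is infinite. Agent $t$ *owns* the states in $S_t$, meaning that only its action matters there. We regard actions at different states as distinct. Action $a$ gives its owner the reward $R(a)$, gives the other agent $-R(a)$, and draws the next state from $P_a$. We write $P_ag$ for the expectation of $g$ under $P_a$.

Let $V_t^*=-V_{-t}^*$ be the minimax value of agent $t$ [14]. The *regret* of action $a$ at $s\in S_t$ is
$$c(a)\triangleq V_t^*(s)-R(a)-\phi P_aV_t^*\ \ge 0 .$$
Every state has an action of zero regret. Let $m$ be the number of actions with positive regret, and let $\Delta$ be the least positive regret, or $\infty$ if $m=0$.

**Nested MDP Formulation.** The prediction $\widehat\pi_t^0$ is uniform over actions. As in [7], the level-$k$ policy $\pi_t^k$ is uniform over agent $t$'s optimal actions in the MDP against $\widehat\pi_{-t}^k$. For $k\ge1$,
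$$\widehat\pi_t^k\triangleq(1-\alpha_k)\widehat\pi_t^{k-1}+\alpha_k\pi_t^{k-1}=\sum_{i<k}p_k(i)\,\pi_t^i ,\tag{1}$$
where $\alpha_1=1$ and $\alpha_k\in[0,1]$. We call $(\alpha_k)$ the *prior*. Any fixed positive weights on levels, renormalized over $0,\dots,k-1$, have this form. The *uniform prior*, which is the default in [7], has $\alpha_k=1/k$. The *predecessor prior* has $\alpha_k=1$.

**Exploitability.** For a stationary policy $x$ of agent $t$, define the *gain* $g_x$ as agent $-t$'s optimal value against $x$ minus $V^*_{-t}$. Subtracting $V^*_{-t}$ from the Bellman equation shows that $g_x$ is the unique solution of
$$g_x(s)=\begin{cases}\sum_a x(s,a)\,[\,c(a)+\phi P_ag_x\,] & s\in S_t,\\[2pt] \max_a\,[\,-c(a)+\phi P_ag_x\,] & s\in S_{-t}.\end{cases}\tag{2}$$
The maximizers in (2) are exactly the optimal actions against $x$. We have $g_x\ge0$, since agent $-t$ can restrict itself to zero-regret actions.

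The *exploitability* of $x$ is $E(x)\triangleq\max_s g_x(s)$. It vanishes exactly when $x$ uses only zero-regret actions, that is, when $x$ is minimax from every state.

## 3 Theoretical Analysis

**Definition 1.** Level $k$ is *minimax* if $E(\pi_1^k)=E(\pi_2^k)=0$. The hierarchy *collapses* if all sufficiently high levels are minimax.

**Definition 2.** Let $\rho\triangleq\phi/(1-\phi^2)$. Then $\rho<1$ exactly when $\phi<\phi^*\triangleq(\sqrt5-1)/2$.

**Theorem 1 (Contraction).** *Let $\phi<\phi^*$. For any game and prior, put*
$$B_0\triangleq\max_tE(\widehat\pi^0_t),\qquad B_k\triangleq B_0\prod_{j=1}^k\big(1-(1-\rho)\alpha_j\big).$$
*Then $E(\widehat\pi_t^k)\le B_k$ and $E(\pi_t^k)\le\rho B_k$ for both agents. Level $k$ is minimax whenever $B_k<\Delta$. In particular, the hierarchy collapses if $\sum_k\alpha_k=\infty$.*

Under the uniform prior, $B_k\le B_0(k+1)^{-(1-\rho)}$. By (2), the prediction $\widehat\pi^k_t$ puts probability at most $B_k/\Delta$ on suboptimal actions at each state of $S_t$. If the opponent follows its unique minimax policy, this bounds the prediction error $\epsilon_p$ of [7] at the states it owns.

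Under the predecessor prior, the necessary depth has a bound that involves neither the rewards nor the distance to the threshold.

**Theorem 2 (Linear Depth).** *Under the predecessor prior, every level $k\ge m$ is minimax if $\phi<\phi^*$, and every level $k\ge2m$ is minimax if $\phi=\phi^*$. All levels after the first minimax level are identical.*

For rational $\phi<\phi^*$, level $k$ can therefore be computed in polynomial time even when $k$ is written in binary. This fails immediately above the threshold, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 3 (Hardness).** *Fix $\phi\in(\phi^*,1)$. There is an integer $M$, depending only on $\phi$, such that the following hold for deterministic games with $M$ actions per state.*

*(a) In some game, no level is minimax under any prior that has $\alpha_k\ge1-1/M$ for all $k$.*

*(b) For rational $\phi$ and the predecessor prior, it is PSPACE-complete to decide whether the hierarchy of a given game collapses. It is also PSPACE-complete to decide whether level $k$ is minimax, with $k$ given in binary.*

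Part (a) covers the predecessor prior and the level weights $M^i$, so the constant in Theorems 1 and 2 cannot be increased. In part (b), the games themselves are easy: their value is zero and their minimax policies are evident. The difficulty lies entirely in predicting the boundedly rational agents.

**Theorem 4 (Failure of the Uniform Prior).** *For every $\phi\in[0.99,1)$, there is an eleven-state game in which every policy of agent $2$ has exploitability at most $2$ and, under the uniform prior,*
$$E(\pi_2^k)=2\quad(k\ge0),\qquad E(\widehat\pi_2^k)\ge\tfrac12\quad(k\ge1).$$

All four theorems are proved in Appendix A.

## 4 Constructions and Discussion

The factor $\rho$ has a simple origin. Suppose the opponent wastes $c$ at some state, and an agent can send it straight back there at no cost. The agent collects $c$ every second step, for a total of $c/(1-\phi^2)$. It will therefore pay up to $\rho c$ to move to that state. This payment is itself a mistake, which the next level can exploit in the same way.

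Both constructions have an absorbing sink with zero reward. Every other state has two moves: a *free* move with zero reward, and a *paid* move whose positive cost goes to the other agent. Hence $V^*_t=0$, and regrets equal costs. The action set consists of repeated labels for the two moves. The repetition serves only to set the level-$0$ prediction, which is uniform over labels.

### 4.1 A Game That Computes

An *AND-NOT network* has nodes $j$, each with two input nodes $j^+$ and $j^-$. It updates a bit vector $\xi$ by $N(\xi)_j\triangleq\xi_{j^+}\wedge\neg\xi_{j^-}$.

Let $\phi>\phi^*$. Choose an even $L\ge4$ with $\phi^2\rho^{L-2}>1$. For $\theta\in(0,1)$, define
$$c_0=1,\qquad c_1=\theta\phi,\qquad c_i=\theta^i\phi^2\rho^{i-2}\quad(2\le i<L),$$
$$G_0=c_0,\qquad G_1=c_1,\qquad G_i=c_i/(1-\phi^2)\quad(2\le i<L).$$
Then $c_{i+1}=\theta\phi G_i$ for $0\le i\le L-2$. Fix a rational $\theta$ close enough to $1$ that
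$$\phi G_{L-1}=\theta^{L-1}\phi^2\rho^{L-2}>1,\qquad(1-\theta)\phi^3G_{L-2}<c_1.\tag{3}$$

The game has a state $(j,i)$ for each node $j$ and each *layer* $0\le i<L$. Agent $1$ owns the even layers and agent $2$ the odd layers. Paying in layer $i$ costs $c_i$.

| State | Paid move leads to | Free move leads to |
|---|---|---|
| $(j,0)$ | $(j^+,L-1)$ | $(j^-,L-1)$ |
| $(j,i)$, $1\le i\le L-2$ | $(j,i-1)$ | $(j,i+1)$ |
| $(j,L-1)$ | $(j,L-2)$ | sink |

A bit is represented by a mistake that advances one layer per reasoning level. Layer $0$ evaluates the gates. This shrinks the mistake, and the later layers restore its size because $\rho>1$.

### 4.2 A Game That Defeats the Uniform Prior

Let $\sigma=0.99\le\phi$ and $\delta=1-\sigma^2=0.0199$. A move leads to a state *with weight* $\omega$ if it goes there with probability $\omega/\phi$ and to the sink otherwise. For $j\in\mathbb Z_5$, agent $1$ owns $u_j$ and agent $2$ owns $v_j$.

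| State | Paid move | Free move |
|---|---|---|
| $u_j$ | cost $\sigma$, to $v_{j-1}$ with weight $\sigma$ | to $v_j$ with weight $\sigma$ |
| $v_j$ | cost $2\delta$, to $u_j$ with weight $\sigma$ | to $v_j$ with weight $1-12\delta$ |

There are $2000$ labels. The fraction denoting the paid move is $1/2$ at $u_0,v_0,v_1,v_2,v_3$. It is $1/2000$ at $u_1,\dots,u_4$, and $1999/2000$ at $v_4$.

A mistake travels around this ring forever. Each step takes long enough for the new levels to outweigh all earlier ones in the average.

## 5 Conclusion

In turn-based zero-sum games, $\phi^*$ is the exact threshold below which nested MDP is guaranteed to collapse for all priors with $\sum_k\alpha_k=\infty$. Under the predecessor prior, it separates collapse within linearly many levels from PSPACE-completeness. We have not determined the threshold for the uniform prior alone. Theorems 1 and 4 place it in $[\phi^*,0.99]$.

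## References

[1] L. Baudin and R. Laraki. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. *ICML*, 2022.

[2] C. Camerer, T.-H. Ho and J.-K. Chong. A cognitive hierarchy model of games. *Quarterly Journal of Economics*, 2004.

[3] A. Condon. On algorithms for simple stochastic games. *Advances in Computational Complexity Theory*, DIMACS 13, 1993.

[4] J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. *SODA*, 2016.

[5] Y. Guan, D. Maity, C. Kroninger and P. Tsiotras. Bounded-rational pursuit-evasion games. arXiv:2003.06954, 2020.

[6] T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 2013.

[7] T. N. Hoang and K. H. Low. Interactive POMDP Lite: Towards practical planning to predict and exploit intentions for interacting with self-interested agents. arXiv:1304.5159, 2013.

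[8] D. Leslie, S. Perkins and Z. Xu. Best-response dynamics in zero-sum stochastic games. *Journal of Economic Theory*, 2020.

[9] S. Perkins. *Advanced Stochastic Approximation Frameworks and Their Applications*. PhD thesis, University of Bristol, 2013.

[10] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 1951.

[11] M. Sayin, F. Parise and A. Ozdaglar. Fictitious play in zero-sum stochastic games. arXiv:2010.04223, 2020.

[12] S. Schewe, A. Trivedi and T. Varghese. Symmetric strategy improvement. *ICALP*, 2015.

[13] G. Schoenmakers, J. Flesch and F. Thuijsman. Fictitious play in stochastic games. *Mathematical Methods of Operations Research*, 2007.

[14] L. S. Shapley. Stochastic games. *PNAS*, 1953.

[15] L. S. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.

## Appendix A: Proofs

### A.1 Definitions

**Definition 3.** For an action $a$ of agent $t$, let $\lambda_a\triangleq P_a(S_{-t})$ be the probability that the turn passes. The *price* of $a$ is
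$$w(a)\triangleq\frac{c(a)}{\lambda_a\phi+(1-\lambda_a)\phi^2}\ \ge c(a).$$

**Definition 4.** Let $\Psi(w,e)\triangleq\max\{\phi w+\phi^2e,\ \phi^2w+\phi e\}$. This function is strictly increasing in $w$ and $\phi$-Lipschitz in $e$. It equals $\phi w+\phi^2e$ when $w\ge e$.

**Definition 5.** In the game of Section 4.1, *configuration* $(i,\xi)$ is the pair of policies that pays at the states $(j,i)$ with $\xi_j=1$ and takes the free move elsewhere. Its *successor* is $(i+1,\xi)$ if $i<L-1$, and $(0,N(\xi))$ if $i=L-1$.

**Definition 6.** In the game of Section 4.2, let $x_j$ and $y_j$ be the predicted probabilities of paying at $u_j$ and $v_j$, and put
$$H_j\triangleq\frac{2y_j}{y_j+12(1-y_j)}.$$
A state *pays* if its paid move is the only optimal move against this prediction. It *rests* if its free move is the only optimal move.

### A.2 Intermediate Results

We repeatedly use the following consequence of (2): if $x$ is a policy of agent $t$, then $g_x\le\phi E(x)$ on $S_{-t}$.

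**Lemma 1.** *If action $a$ at $s\in S_t$ is optimal against a policy $y$ of agent $-t$, then $w(a)\le E(y)$. If equality holds, every zero-regret action at $s$ is also optimal.*

**Proof.** We have $g_y\le E(y)$ on $S_{-t}$ and $g_y\le\phi E(y)$ on $S_t$. Hence
$$0\le g_y(s)=-c(a)+\phi P_ag_y\le-c(a)+\big(\lambda_a\phi+(1-\lambda_a)\phi^2\big)E(y).$$
This gives $w(a)\le E(y)$, and equality forces $g_y(s)=0$. A zero-regret action has nonnegative value in (2), so it is then optimal. $\square$

**Lemma 2.** *If $x$ is a policy of agent $t$ with $e=E(x)>0$, then some $s\in S_t$ satisfies $e\le\sum_ax(s,a)\Psi(w(a),e)$.*

**Proof.** Since $g_x\le\phi e<e$ on $S_{-t}$, the maximum $e$ is attained at some $s\in S_t$. For each action $a$ at $s$,
$$c(a)+\phi P_ag_x\le\lambda_a\big(\phi w(a)+\phi^2e\big)+(1-\lambda_a)\big(\phi^2w(a)+\phi e\big)\le\Psi(w(a),e).$$
Average over $x(s,\cdot)$ and apply (2). $\square$

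**Lemma 3.** *Let $x=\sum_ip_ix_i$ be a state-wise mixture of policies of one agent, where $x_i$ uses only actions of price at most $b_i$. If $b\triangleq\rho\sum_ip_ib_i$ satisfies $b\le\min_ib_i$, then $E(x)\le b$.*

**Proof.** Suppose $e=E(x)>b$. By Lemma 2 and Definition 4,
$$e\le\sum_ip_i\Psi(b_i,e)\le\sum_ip_i(\phi b_i+\phi^2b)+\phi(e-b)=b+\phi(e-b)<e.$$
The equality uses $\phi/\rho+\phi^2=1$. This is a contradiction. $\square$

**Proposition 1.** *For the games of Section 4.1, there is an integer $M\ge2$, independent of the network, with the following property. If all predicted paying probabilities are within $1/M$ of a configuration, then the unique optimal moves form its successor.*

**Proof.** First let the prediction equal $(i,\xi)$. The owner of layer $i$ faces a policy that never pays. Its gain is zero, so it strictly prefers the free move everywhere.

Call the other agent the *responder*. We claim that its gain is
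$$g(j,l)=\begin{cases}
\xi_jG_i & l=i,\\
\xi_j\phi^{i-l}G_i & 1\le l<i,\\
\xi_j(1-\theta)\phi G_i & l=i+1\le L-1,\\
\phi\,g(j^-,L-1) & l=0,\ i=L-2,\\
\max\{\phi G_{L-1}\xi_{j^+}-1,\ \phi G_{L-1}\xi_{j^-}\} & l=0,\ i=L-1,\\
0&\text{otherwise.}\end{cases}$$
We verify (2) layer by layer, identifying the responder's optimal moves as we go.

1. *Layer $l=i$.* If $\xi_j=0$, the free move leads to a state of zero gain. If $\xi_j=1$ and $i\ge2$, the paid move has value $c_i+\phi^2G_i=G_i$. If $\xi_j=1$ and $i\le1$, it leads to a state of zero gain because $L\ge4$, so its value is $c_i=G_i$.

2. *Layers $1\le l<i$.* The free move has value $\phi g(j,l+1)=g(j,l)$. Suppose the responder owns the layer. For $l\ge2$, paying has value $-c_l+\phi^2g(j,l)<g(j,l)$. For $l=1$, the index $i$ is even and hence differs from $L-1$. Paying then has value at most $-c_1+(1-\theta)\phi^3G_{L-2}$, which is negative by (3).

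3. *Layer $l=i+1\le L-1$.* The responder's free move has value $0$, and its paid move has value $(\xi_j-\theta)\phi G_i$. It strictly prefers paying if $\xi_j=1$, and the free move otherwise.

4. *Layers $l>i+1$.* The free move has value $0$. The responder owns such a layer only if $l\ge i+3$, and paying there has value $-c_l$.

5. *Layer $0$, when $i\ne0$.* If $i\le L-3$, both moves lead to states of zero gain. The gain here is then zero, and the responder strictly prefers the free move if it owns the layer. If $i=L-2$, the layer belongs to the responder's opponent, whose free move gives the stated value. If $i=L-1$, the responder compares the two displayed values. Since $\phi G_{L-1}>1$, it strictly prefers paying when $(\xi_{j^+},\xi_{j^-})=(1,0)$, and the free move otherwise.

This proves the formula for $g$ and shows that the optimal moves form the successor.

All the comparisons are strict, and the values compared belong to a finite set independent of the network. Let $\mu>0$ be the smallest difference in any comparison, and let $\bar c=\max_l c_l$. Each bracket in the first line of (2) lies in $[0,\bar c/(1-\phi)]$. Perturbing the paying probabilities by at most $1/M$ therefore changes the right side of (2), evaluated at the unperturbed gain, by at most $\bar c/(M(1-\phi))$. By contraction, the gain changes by at most $\bar c/(M(1-\phi)^2)$. Choose $M$ to make this less than $\mu/2$. Every comparison is then preserved. $\square$

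**Lemma 4.** *Given a circuit $C:\{0,1\}^d\to\{0,1\}^d$ and an input $z$, one can construct in polynomial time an AND-NOT network $N$, a vector $\xi$ and a binary integer $K$ with the following properties. If some iterate $C^i(z)$, $i\ge0$, has first bit $1$, then $N^K(\xi)=0$. Otherwise, $N^r(\xi)\ne0$ for all $r$.*

**Proof.** Add a bit $q$ and consider the map
$$\widetilde C(q,z)\triangleq\big(q\wedge\neg z_1,\ q\wedge C(z)\big),$$
where the second conjunction is bitwise. Write $C$ with AND and NOT gates. Replace each $\neg y$ by $q\wedge\neg y$, and each $y\wedge y'$ by $y\wedge\neg(q\wedge\neg y')$. Pass each output $y$ through $q\wedge\neg(q\wedge\neg y)$. The result computes $C$ when $q=1$ and outputs zero when $q=0$. One more gate gives an AND-NOT circuit for $\widetilde C$.

Add a node $o$ that starts at $0$ and has itself as both inputs, so it stays at $0$. Insert delay gates $y\wedge\neg o$ until every gate reads only from the preceding depth or from $o$, and all outputs have the same depth $D$. Identify the outputs with the inputs to obtain $N$.

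Let $\xi$ hold $(1,z)$ on the inputs and zero elsewhere. After $r$ updates, only nodes at depth $r\bmod D$ can be nonzero. After $iD$ updates, the inputs hold $\widetilde C^i(1,z)$.

If the first bit is never $1$, then $q=1$ at every multiple of $D$. Since $N(0)=0$, the network never vanishes. Otherwise the first bit is $1$ for some $i<2^d$. Then $q=0$ in $\widetilde C^{i+1}(1,z)$, and $\widetilde C^{i+2}(1,z)=0$. Take $K=(2^d+1)D$. $\square$

**Lemma 5.** *The following hold in the game of Section 4.2.*

*(a) Every policy $y$ of agent $2$ satisfies $\max_jH_j\le E(y)\le2$.*

*(b) State $u_j$ pays if $H_{j-1}>1+H_j$, and rests if $H_{j-1}<1+H_j$.*

*(c) State $v_j$ pays if $x_j\ge1/24$. It rests if $x_j\le1/1300$. It also rests if $x_j\le1/25$ and $v_{j-1}$ rests.*

**Proof.** Put $h_j=g_y(v_j)$ and $h'_j=\max\{h_{j-1}-1,\ h_j\}$. Equation (2) gives $g_y(u_j)=\sigma h'_j$ and
$$h_j\big[y_j+12\delta(1-y_j)\big]=y_j\big[2\delta+(1-\delta)h'_j\big].\tag{4}$$
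Thus $h_j\le2\delta+(1-\delta)\max_lh_l$, which implies $\max_lh_l\le2$. Since $h'_j\ge h_j$, (4) also gives $h_j\ge H_j$, with equality when the free move is optimal at $u_j$. This proves (a).

If the free move is optimal at $u_j$, then $H_j=h_j\ge h_{j-1}-1\ge H_{j-1}-1$. If the paid move is optimal, then $h_{j-1}\ge1+h_j\ge1\ge h_{j-2}-1$. In that case the free move is optimal at $u_{j-1}$, so $H_{j-1}=h_{j-1}\ge1+H_j$. The contrapositives give (b).

For (c), put $f_j=g_x(v_j)$. Equation (2) gives
$$f_j=\max\Big\{\sigma^2\big[x_j(1+f_{j-1})+(1-x_j)f_j\big]-2\delta,\ \ (1-12\delta)f_j\Big\}.$$
Taking the largest $f_j$ shows that $1+f_j\le1/\delta$ for all $j$. Let $\kappa=2\delta/\sigma^2$, so that $1/25<\kappa<1/24$ and $\kappa\delta>1/1300$.

If the free move is optimal at $v_j$, then $f_j=0$, and hence $x_j\le\kappa$. If the paid move is optimal, then $x_j(1+f_{j-1})\ge\kappa$. This implies $x_j\ge\kappa\delta$ in general, and $x_j\ge\kappa$ when $v_{j-1}$ rests. $\square$

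### A.3 Main Theorems

**Proof of Theorem 1.** The sequence $B_k$ is nonincreasing. For $k\ge1$ it satisfies
$$B_k=\rho\sum_{i<k}p_k(i)B_i.\tag{5}$$
Indeed, $B_1=\rho B_0$, and the induction step follows from (1) and $B_k=(1-\alpha_k)B_{k-1}+\rho\alpha_kB_{k-1}$.

We show by induction that $E(\widehat\pi_t^k)\le B_k$ for both agents. This holds for $k=0$. Suppose it holds for all $i<k$. By Lemma 1, $\pi_t^i$ uses only actions of price at most $B_i$. Lemma 3 and (5) then give the claim for $k$.

By Lemma 1 again, every action used by $\pi_t^k$ satisfies $c(a)\le w(a)\le B_k$. Lemma 3, applied to this single policy, gives $E(\pi_t^k)\le\rho B_k$. If $B_k<\Delta$, all these actions have zero regret. Finally, $B_k\to0$ when $\sum_k\alpha_k=\infty$. $\square$

**Proof of Theorem 2.** Let $w_k$ be the largest price used by either agent at level $k$, and let $e_k=\max_tE(\pi_t^k)$. Since $\widehat\pi_t^{k+1}=\pi_t^k$ and $\rho\le1$, Lemmas 1 and 3 give
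$$w_{k+1}\le e_k\le\rho w_k.\tag{6}$$
There are at most $m$ distinct positive prices. If $\rho<1$, then $w_k$ decreases strictly while it is positive, so $w_m=0$.

Now let $\rho=1$, and suppose that $w_k=w_{k+2}=w>0$. By (6), $e_k=w_{k+1}=e_{k+1}=w$. If level $k+1$ uses an action of price $w$ at some state, then equality holds in Lemma 1. Level $k+1$ therefore also uses a zero-regret action there. So at every state it uses only prices at most $w$, and it gives positive probability to a smaller price. Apply Lemma 2 to the policy attaining $e_{k+1}$. This gives $w<\Psi(w,w)=(\phi+\phi^2)w=w$, a contradiction. Hence $w_{k+2}<w_k$ whenever $w_k>0$, and $w_{2m}=0$.

Against a minimax level, both gains vanish. By (2), every later level is uniform over the zero-regret actions. $\square$

**Proof of Theorem 3.** Given a network and a vector $\xi$, build the game of Section 4.1 with $M$ labels, where $M$ comes from Proposition 1. At each state, let $M-1$ labels denote the move prescribed by configuration $(L-1,\xi)$, and let the remaining label denote the other move. Then $\widehat\pi^0$ is within $1/M$ of that configuration.

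If $\alpha_k\ge1-1/M$, then (1) puts the paying probabilities of $\widehat\pi^k$ within $1/M$ of those of $\pi^{k-1}$. By Proposition 1 and induction, level $k$ is the configuration
$$\big(k\bmod L,\ N^{\lfloor k/L\rfloor+1}(\xi)\big).$$
It is minimax exactly when its bit vector is zero.

For (a), take nodes $j$ and $o$ with $j^+=j$ and $j^-=o^+=o^-=o$. The vector with $\xi_j=1$ and $\xi_o=0$ is a nonzero fixed point of $N$.

For (b), deciding whether some iterate $C^i(z)$ has first bit $1$ is PSPACE-hard: let $C$ perform one step of a polynomial-space machine, with the first bit recording acceptance. Apply Lemma 4. In a positive instance, every level from $LK$ onward is minimax. In a negative instance, no level is minimax. The constants $L$, $M$ and the rational costs depend only on $\phi$, so the reduction takes polynomial time. Both problems are therefore PSPACE-hard.

For membership, a level is described by the set of actions it uses. The next level is computed in polynomial time by solving two MDPs. The minimax values, and hence the regrets, are computable in polynomial time for fixed $\phi$ [6]. A binary counter thus lets us test any level in polynomial space. If the game has $A$ actions in total, there are at most $2^A$ descriptions, and a minimax level is followed only by minimax levels. So the hierarchy collapses exactly when level $2^A$ is minimax. $\square$

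**Proof of Theorem 4.** Use the game of Section 4.2. At level $k\ge1$, put
$$X_j(k)=kx_j,\qquad Y_j(k)=ky_j,\qquad Z_j(k)=k-Y_j(k).$$
These are sums of move probabilities over levels $0,\dots,k-1$, so they are nondecreasing in $k$. Also $H_j=2(k-Z_j)/(k+11Z_j)$, which is decreasing in $Z_j$. Call index $j$ *full* if $H_j\ge1$, or equivalently $13Z_j\le k$. Every paying or resting decision below follows from Lemma 5.

**I. The first levels.** At level $0$, we have $H_4=3998/2011$ and $H_j=2/13$ for $j\ne4$. So $u_0$ and $v_0$ pay, and all other states rest. Induction over $1\le k\le25$ gives the following pattern.

- State $u_1$ pays, because $H_0=2$ and $H_1<1$.
- State $v_1$ rests at $k=1$ and pays for $k\ge2$, because $x_1=(k-1)/k$.
- State $v_0$ pays for $k\le24$ and rests at $k=25$, because $x_0=1/k$ and $v_4$ rests.
- Every other $u_j$ rests because $j-1$ is not full, and every other $v_j$ rests because $x_j=0$.

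At level $26$, we thus have $X_0=1$, $Z_0=1$, $X_1=25$ and $Z_1=2$, while $X_j=Y_j=0$ for $j=2,3,4$. From this level onward, every $Z_j$ is positive, so every $H_j<2$. Consequently,
$$u_j\text{ rests whenever }j-1\text{ is not full or }j\text{ is full.}\tag{7}$$

**II. An invariant.** Read indices modulo $5$. Say that $I(n,T)$ holds if $T\ge26$ and, at level $T$,
$$Z_{n-1}\le T/13,\qquad X_{n-1}\ge0.4\,T,\tag{8}$$
$$X_{n-i}\le T/12^{i-1}\ \ (i=2,3,4),\qquad Y_{n-i}\le3T/12^{i-2}\ \ (i=3,4,5).\tag{9}$$
Part I gives $I(2,26)$.

Assume $I(n,T)$. Let $T'$ be the first level from $T$ onward at which $n$ is full, with $T'=\infty$ if there is none. The case $i=5$ of (9) gives $Z_n(T)\ge0.99T$, so $T'\ge12T$. We prove that $T'$ is finite and that $I(n+1,T')$ holds.

**III. The next index becomes full.** Let $k=\tau T$ with $1\le\tau\le8$. Then $x_{n-1}\ge0.05$, so $v_{n-1}$ pays throughout this range and $Z_{n-1}(k)\le T/13$. Therefore
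$$H_{n-1}-1\ge\frac{\tau-1}{\tau+1},\qquad H_n\le\frac{2(\tau-0.99)}{\tau+10.89}.$$
The first fraction exceeds the second exactly when $-\tau^2+9.87\tau-8.91>0$. This concave quadratic is positive at $\tau=1.1$ and at $\tau=8$. Hence $u_n$ pays for $1.1T\le k\le8T$.

Since $T\ge26$, it follows that $X_n(k)\ge k-1.14T$ for $1.2T\le k\le8T$, and $X_n(k)\ge6.9T$ for $k>8T$. So for $1.2T\le k\le17T$ we have $x_n\ge0.05$, and $v_n$ pays. This gives
$$Z_n(17T)\le1.2T+1\le1.24T<17T/13,$$
so $T'\le17T$. At level $T'$, index $n$ is full and $X_n\ge6.9T\ge0.4T'$. This is (8) for $(n+1,T')$.

**IV. The earlier indices fade.** Consider the levels $T\le k<T'$, and use (7) and (9) in the following order.

1. Index $n-5=n$ is not full, so $u_{n-4}$ rests. Thus $x_{n-4}\le1/1728$, and $v_{n-4}$ rests.
2. Then $y_{n-4}\le1/48$, so $n-4$ is not full and $u_{n-3}$ rests. Thus $x_{n-3}\le1/144$, and $v_{n-3}$ rests.
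3. Then $y_{n-3}\le1/4$, so $u_{n-2}$ rests. For $k\ge3T$ we have $x_{n-2}\le1/36$, and $v_{n-2}$ rests. Hence $Y_{n-2}(T')\le3T$.
4. For $k\le8T$, index $n-1$ is full by Part III. For $k>8T$, index $n-2$ is not full by step 3. So $u_{n-1}$ rests throughout, and $X_{n-1}(T')\le T$.

The counts $X_{n-2}$, $X_{n-3}$, $Y_{n-3}$ and $Y_{n-4}$ do not change between $T$ and $T'$. Together with steps 3 and 4 and the bound $T'\ge12T$, this gives (9) for $(n+1,T')$.

**V. Exploitability.** By induction, the intervals $[T,T')$ cover all levels from $26$ onward. Parts I and III show that some $v_j$ pays at every level. A policy that pays at $v_j$ with probability one has $H_j=2$, so Lemma 5(a) gives $E(\pi_2^k)=2$.

For the prediction, $H_0=2$ at levels $1,\dots,25$. Within a later interval, $H_{n-1}\ge1$ for $k\le8T$. For $8T<k<T'$, the bound $Z_n\le1.24T$ gives $H_n\ge2(8-1.24)/(8+13.64)>1/2$. Lemma 5(a) now yields $E(\widehat\pi_2^k)\ge1/2$ for all $k\ge1$. $\square$
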